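# The Price of Instance Optimality in Active Preference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward models are trained on costly human comparisons, and an active learner should request no more of them than the instance requires. Under the Bradley–Terry–Luce model, the known finite-sample guarantee can exceed the instance-wise lower bound by a factor exponential in the largest logit $B$, and it also pays a warm-up of order $d^2e^B$. We determine how much of this loss is unavoidable at a fixed confidence level. When any two responses can be compared, we give an algorithm that, on every instance, is within a factor $\tilde O(B+1)$ of the best strategy for that instance. This holds in every dimension, with no additive term and no knowledge of the parameter. We also show that every algorithm loses a factor $\Omega(B/\log^4 B)$. If consecutive rewards differ by $O(1)$, our algorithm is instance optimal up to logarithms and an additive $B$. For pools of isolated pairs the best possible factor is instead $e^B$, up to logarithms. The upper bounds all follow from one theorem for arbitrary numbers of prompts and responses.

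## 1 Introduction

Reinforcement learning from human feedback fits a reward model to pairwise comparisons of responses, usually through the Bradley–Terry–Luce (BTL) model (Bradley and Terry, 1952). Every comparison costs annotator time, so it matters how few comparisons determine the preferences in a given pool.

Zhao and Jun (2026) pose this as an instance-dependent problem. The pool consists of feature differences $z\in\mathbb R^d$, and the learner must find the sign of every logit $z^\top\theta^*$. Their algorithm uses $\tilde O(\rho^*+\rho_0+d^2e^B)$ labels, where $B$ is the largest absolute logit and $\rho^*,\rho_0$ are values of design problems based on Fisher information. They show that $\rho^*$ is within a factor of order $e^B$ of a lower bound. Their guarantee therefore deteriorates exponentially when the pool contains a single obvious comparison.

We ask how close one algorithm can come, on every instance and with all terms counted, to the best strategy for that instance. We call the unavoidable ratio the *price of instance optimality*. The answer depends on a feature of preference data that general logistic models lack: an obvious comparison can often be broken into a chain of close ones.

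Our contributions are the following.

- We give a parameter-free algorithm for any number of prompts and responses. Its label complexity is exponential only in the gaps between *consecutive* rewards, and wide gaps can be paid for polynomially instead (Theorem 1).
- When all responses can be compared, we show that the price is linear in $B$ up to logarithms (Corollary 4 and Theorem 5). The upper bound has no polynomial dependence on the dimension.
- For pools of isolated pairs, we show that the price is $e^B$ up to logarithms. Which comparisons are permitted thus decides between a linear and an exponential price.

**Notation:** $\triangle(\mathcal S)$ is the set of probability vectors on $\mathcal S$, and $\|w\|_A^2=w^\top Aw$. We write $A^+$ for the pseudo-inverse. The letters $c,C$ denote positive absolute constants that may change between occurrences. The notation $\tilde O(x)$ hides a factor $\log(1/\delta)$ and powers of $\log(nx)$, where $n$ is the number of responses and $\delta$ is the error probability.

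## 2 Related Work

Instance-dependent experimental design for linear bandits was developed by Soare et al. (2014) and Fiez et al. (2019). Jun et al. (2021) carried it to logistic feedback, with pairwise comparisons as an example. They proved that an exponential warm-up is necessary for some pools and asked for the precise dependence on curvature. Mason et al. (2022) shortened the warm-up on some instances. These papers and Zhao and Jun (2026) are the closest earlier work.

A second line of work studies optimality as $\delta\to0$ (Garivier and Kaufmann, 2016; Degenne et al., 2020). That limit ignores the cost of discovering which queries are informative, which can dominate at moderate confidence (Simchowitz et al., 2017). This cost is our subject.

Exponential dependence on the reward range has been reduced or avoided for other objectives. Examples are policy optimization against an improving comparator (Chen et al., 2025), cumulative regret (Ben Yahmed et al., 2026), and the leading term of simple regret (Liu et al., 2026). Zhou et al. (2025) give an active logistic regression algorithm whose label complexity is polynomial in the optimal worst-case complexity of the pool. Our benchmark is the optimum at the true parameter, and our bound is linear in it up to logarithms.

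Several of our tools are borrowed. Ranking by binary search against random anchors appears in Falahatgar et al. (2017). Labelling a sample and inferring most of the remainder follows Kane et al. (2017), and the leverage argument we use for it is that of Cohen et al. (2015). Our two design criteria are classical: $D_s$-optimality (Karlin and Studden, 1966) and a geometric mean of variances, analyzed as in proportional fairness (Kelly, 1997).

## 3 Preliminaries

There are $n$ responses divided among $M$ prompts, with between $2$ and $K$ responses per prompt. Response $a$ has a known feature $x_a\in\mathbb R^d$ and an unknown reward $r_a=x_a^\top\theta^*$. An *arm* is a pair of responses to the same prompt, with feature $z=x_a-x_b$ and logit $u_z=z^\top\theta^*$. Each query to $z$ returns an independent label that equals $1$ with probability $\psi(u_z)$, where $\psi(u)=1/(1+e^{-u})$. We assume that the set $\mathcal Z$ of arms spans $\mathbb R^d$.

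With $K=2$ the pool is an arbitrary finite set of vectors, as in Zhao and Jun (2026). With $M=1$ we obtain ranking from pairwise comparisons.

The learner must find the sign of $y^\top\theta^*$ for each $y$ in a nonempty set $\mathcal Y\subset\mathbb R^d$ of *targets*. The main case is $\mathcal Y=\mathcal Z$, but targets may also be held-out pairs. We assume $|\mathcal Y|\le n^2$; otherwise, replace $n$ by $|\mathcal Y|$ in all logarithms. A parameter $\theta$ is *admissible* if $y^\top\theta\ne0$ for all targets. Throughout, $\theta^*$ is admissible and $\delta\le0.1$.

**Definition 1 ($\delta$-PAC).** A strategy is $\delta$-PAC if, for every admissible parameter, it stops almost surely and, with probability at least $1-\delta$, returns a $\hat\theta$ that gives every target the correct sign.

Let $\tau$ be the number of labels used. Our benchmark is
$$\mathrm{OPT}=\mathrm{OPT}_\delta(\theta^*):=\inf\{\mathbb E_{\theta^*}[\tau]:\text{the strategy is $\delta$-PAC}\}.$$

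**Remark 1.** The competing strategy may be tailored to $\theta^*$, provided it remains correct for all other parameters. In particular, it knows from the start which arms are informative.

Let $B=\max_{z\in\mathcal Z}|u_z|$ and $L=\min\{K,B+1\}$. A *gap* is the difference between two consecutive rewards when the responses to one prompt are sorted. Let $G^*$ be the largest gap, and let $M_G$ be the number of prompts that have a gap larger than $G$. We always have $G^*\le B$, and $G^*$ can stay bounded as $B$ grows.

### 3.1 Confidence Intervals

We use two estimators, and neither needs a warm-up condition. The first works on the variance-stabilized scale
$$\phi(u)=\arctan(e^{-u/2}),\qquad h(u,u')=|\phi(u)-\phi(u')|.$$
We have $\cos^2\phi(u)=\psi(u)$, $|\phi'(u)|=1/(4\cosh(u/2))$, and $h(-u,-u')=h(u,u')$. The Hellinger affinity of the two label distributions is $\cos h(u,u')$. Their KL divergence is therefore at least $-2\log\cos h\ge h^2$. If $\hat p$ is the mean of $m$ labels of $z$ and $\hat\phi_z=\arccos\sqrt{\hat p}$, the Chernoff bound gives
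$$\mathbb P\big(|\hat\phi_z-\phi(u_z)|\ge\epsilon\big)\le2e^{-m\epsilon^2}.\tag{1}$$

The second estimator uses the exponential-race form of the BTL model (Yellott, 1977), in the spirit of inverse binomial sampling. To *race* an arm $z$, query it until both labels have appeared, and place the successive labels at the arrival times of a simulated unit-rate Poisson process. Let $S_1$ and $S_0$ be the first times carrying labels $1$ and $0$. By Poisson thinning they are independent exponentials with rates $\psi(u_z)$ and $1-\psi(u_z)$. Hence
$$\log(S_0/S_1)=u_z+\xi,$$
where $\xi$ is standard logistic. The expected number of labels in a race is at most $4e^{|u_z|}$.

For a multiset $W$ of arms and $\ell\ge1$, the procedure $\mathrm{FIT}(W,\ell)$ races each element $\lceil C\ell\rceil$ times and returns a least squares estimate $\hat\theta$. Put $V_W=\sum_{z\in W}zz^\top$. For each fixed $w$ in the range of $V_W$, Bernstein's inequality for sub-exponential variables gives
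$$\mathbb P\big(|w^\top(\hat\theta-\theta^*)|>0.1\,\|w\|_{V_W^+}\big)\le e^{-\ell}.\tag{2}$$
We say that $W$ *covers* $z$ if $zz^\top\preceq V_W$. In that case $\hat u_z=z^\top\hat\theta$ is within $0.1$ of $u_z$, except with probability $e^{-\ell}$.

### 3.2 Intuition

Suppose that we know a sorted list of well-separated responses such that every other response is close to one of them. The odds of any comparison are then a product of odds along a path through the list. Comparisons along a long path are so one-sided that they carry no more local information than the edges of the path. It therefore suffices to query these edges.

Edges with moderate logits can be raced, so they behave like arms of a linear model. Across a wide gap we may never see the rarer label, and we then learn only an inequality. Such inequalities can be decisive, and a tailored strategy knows which ones to use. We show that if there are $J$ such edges, one design serves all ways of using them, at a cost linear in $J$.

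## 4 Active Preference Learning via Ladders

### 4.1 Optimal Allocation

Let $\mathrm{Alt}$ be the set of $\theta$ with $(y^\top\theta)(y^\top\theta^*)\le0$ for some target $y$. Define
$$T_{\mathrm H}=\inf_{\mu\in\triangle(\mathcal Z)}\ \sup_{\theta\in\mathrm{Alt}}\ \frac1{\sum_z\mu_z\,h(u_z,z^\top\theta)^2}.$$
This is the usual characteristic time, with KL divergence replaced by a Hellinger-type distance. It is finite because $\mathcal Z$ spans $\mathbb R^d$ and $\theta^*$ is admissible.

**Comparison to Fisher-information designs.** When $\mathcal Y=\mathcal Z$, we have $T_{\mathrm H}\le C(\rho^*+\rho_0)$ for the quantities of Zhao and Jun (2026). To see this, average their two optimal designs and let $H$ be the resulting Fisher matrix. Every alternative satisfies $\|\theta-\theta^*\|_H^2\ge1/(2\rho^*)$. Move it toward $\theta^*$ until this quantity equals $1/(2\rho^*+2\rho_0)$, which only decreases each $h$. Every logit is now within $1$ of its true value, so $h(u_z,z^\top\theta)^2\ge c\,\psi'(u_z)(z^\top\theta-u_z)^2$. Averaging over the design proves the claim.

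### 4.2 Algorithm Design with Unknown $\theta^*$

A *ladder* on a set of responses is an ordered list of some of them, called *rungs*, with each remaining response attached to one rung. Its edges are the *steps* between adjacent rungs, oriented upward, and the *leaf edges* between attached responses and their rungs. We write $z_e$ and $u_e$ for the feature and logit of an edge $e$.

**Definition 2 (Skeleton).** A skeleton at level $G$ consists of a ladder on all responses of each prompt, with every edge marked *light* or *heavy*. Each light edge has a weight $v_e\in[e^{-G-10},1]$. Leaf edges are light and have weight $1$. The skeleton is *valid* if $u_e\ge1$ for every step and $\big|\log v_e+|u_e|\big|\le5$ for every light edge.

**Finding a skeleton.** The warm-up uses a table of rough estimates. The entry $\tilde u_z$ is the empirical logit of $\lceil Ce^G\log n\rceil$ labels of $z$, clipped to $[-G-10,G+10]$. An entry is paid for only when it is first read. The entry comparing a response with itself is $0$.

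To *locate* a response in a ladder, run a binary search over the rungs using the table. If the entry for the probed rung has absolute value at most $2$, the response *attaches* to that rung. Otherwise the sign of the entry directs the search. A response that never attaches is *free*.

Each prompt has a list of *pivots*, initially empty. Its *table ladder* is built by locating the pivots in order and inserting each free pivot as a new rung. A table ladder is computed only when the algorithm needs it. All random draws below are uniform and with replacement.

> **Algorithm 1: Warm-up procedure**
>
> **Input:** $G,\hat L$. Set $r=\lceil\log_2(100n)\rceil$ and $\ell_0=\log(200rn^2)$. Let $R$ contain all responses and $Q$ all prompts.
>
> 1. Repeat $r$ times, stopping early if $R=\emptyset$:
>    - For each prompt that meets $R$, draw $16\hat L$ of its responses in $R$ and append them to its pivots.
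>    - Draw $32d$ responses from $R$ and locate them in their table ladders. Let $W$ be the set of arms along which they attach. Run $\mathrm{FIT}(W,\ell_0)$.
>    - Remove the pivots from $R$. Also remove each response joined to a pivot by a covered arm with $|\hat u_z|\le2.2$, and assign it to that pivot.
> 2. If $R\ne\emptyset$, fail.
> 3. Repeat $r$ times, stopping early if $Q=\emptyset$:
>    - Draw $32d$ prompts from $Q$. Let $W$ be the set of edges of their table ladders with $|\tilde u_e|\le G+9$. Run $\mathrm{FIT}(W,\ell_0)$.
>    - Remove from $Q$ each prompt whose pivots admit a ladder of covered edges with $\hat u_e\in[1.8,G+10]$ on steps and $|\hat u_e|\le2.2$ on leaf edges. Adopt that ladder, and mark its steps light with $v_e=e^{-\hat u_e}$.
> 4. For each prompt still in $Q$, adopt its table ladder and mark its steps heavy.
> 5. Attach each non-pivot to the rung of its assigned pivot, and return the skeleton.

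**Using a skeleton.** Let $\mathcal L$ be the set of light edges and $F$ their span. Let $J$ be the number of heavy edges and $E$ their span. Since ladders are spanning trees, $E+F=\mathbb R^d$. For $e\in\mathcal L$ and $\lambda\in\triangle(\mathcal L)$, put $\tilde z_e=\sqrt{v_e}\,z_e$ and $V_\lambda=\sum_e\lambda_e\tilde z_e\tilde z_e^\top$. Define
$$|w|_\lambda=\min\Big\{\Big(\sum_e\alpha_e^2/\lambda_e\Big)^{1/2}:w=\sum_e\alpha_e\tilde z_e\Big\},\qquad |w|_1=\min\Big\{\sum_e|\alpha_e|:w=\sum_e\alpha_e\tilde z_e\Big\}.$$
Thus $|w|_\lambda$ equals $\|w\|_{V_\lambda^+}$ on the range of $V_\lambda$ and is infinite elsewhere. By Cauchy–Schwarz, $|w|_1\le|w|_\lambda$.

We round designs using a theorem of de Carli Silva et al. (2016). It states that any finite sum $A$ of positive semidefinite $p\times p$ matrices has a nonnegative reweighting with $O(p)$ nonzero terms whose sum lies between $A$ and $2A$. Applied to the matrices $\lambda_e\,\mathrm{diag}(\tilde z_e\tilde z_e^\top,1)$, it gives weights $\lambda'$ on $O(d)$ edges with $V_{\lambda'}\succeq V_\lambda$ and $\sum_e\lambda'_e\le2$.

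The procedure $\mathrm{MEASURE}(\lambda,N)$ runs $\mathrm{FIT}$ with parameter $\ell$ on $\lceil N\lambda'_ev_e\rceil$ copies of each $z_e$. By (2), each fixed $w$ satisfies
$$|w^\top(\hat\theta-\theta^*)|\le|w|_\lambda/\sqrt N\tag{3}$$
with probability at least $1-e^{-\ell}$, whether or not the skeleton is valid. If it is valid, the expected number of labels is $O(\ell(N+de^G))$.

The next lemma supplies the two designs we need. Both are computed without knowing $\theta^*$.

**Lemma 1.**

(a) There are $\lambda_0\in\triangle(\mathcal L)$ and a linear projection $P$ of $F$ onto $E\cap F$ such that $|P\tilde z_e|_{\lambda_0}^2\le2J$ for all $e\in\mathcal L$.

(b) For every $\mathcal A\subseteq\mathcal Y$ there are $\lambda\in\triangle(\mathcal L)$ and vectors $w_y\in(y+E)\cap F$ with the following property. For every $\lambda^*\in\triangle(\mathcal L)$, at least half of the targets $y\in\mathcal A$ satisfy
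$$|w_y|_\lambda\le2\min_{w\in y+E}|w|_{\lambda^*}.\tag{4}$$

The proof is in Appendix A.3.

> **Algorithm 2: Experimental design algorithm**
>
> **Input:** a skeleton, $N$, $\ell$. Start with $\mathcal C=\mathbb R^d$ and $\mathcal A=\mathcal Y$.
>
> 1. Query each heavy edge $\lceil2N\ell\rceil$ times. Restrict $\mathcal C$ by $|\phi(z_e^\top\theta)-\hat\phi_e|\le N^{-1/2}$ for all heavy $e$.
> 2. If $E\cap F\ne\{0\}$, let $\hat\theta=\mathrm{MEASURE}(\lambda_0,2JN)$. Restrict $\mathcal C$ by $|(P\tilde z_e)^\top(\theta-\hat\theta)|\le N^{-1/2}$ for all light $e$.
> 3. Repeat $\lceil2\log_2n\rceil+1$ times:
>    - Take $\lambda$ and $(w_y)$ from Lemma 1(b), and let $\hat\theta=\mathrm{MEASURE}(\lambda,N)$.
>    - Restrict $\mathcal C$ by $|w_y^\top(\theta-\hat\theta)|\le|w_y|_\lambda N^{-1/2}$ for all $y\in\mathcal A$.
>    - Remove from $\mathcal A$ each $y$ for which $y^\top\theta$ has one nonzero sign throughout $\mathcal C$.
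> 4. If $\mathcal A=\emptyset$ and $\mathcal C\ne\emptyset$, output any point of $\mathcal C$. Otherwise fail.

If there are no light edges, the calls to $\mathrm{MEASURE}$ and their constraints are omitted, and we set $w_y=0$ and $V_\lambda=0$.

> **Algorithm 3: Full algorithm**
>
> For $k=1,2,\dots$, set $\ell_k=\log(3n^3(k+1)^5/\delta)$. For every $G\in\{0,\dots,k\}$ and $\hat L,N\in\{2^0,\dots,2^k\}$, make one *attempt* with fresh labels: run Algorithm 1 and then Algorithm 2 with $\ell=\ell_k$. Abandon the attempt if it needs more than $2^k\ell_k$ labels. Return the first output produced.

The label complexity is governed by
$$\bar T=\inf_{G\ge0}\Big\{(1+M_GL)\,(T_{\mathrm H}+de^G)+\min\{d,M\}\,Le^G\Big\}.$$

**Theorem 1 (Label complexity).** For every pool, target set and admissible $\theta^*$, Algorithm 3 satisfies
$$\mathbb E[\tau]\le C\,\bar T\,\log^8(n\bar T)\,\log(1/\delta).$$

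The proof is in Appendix A.1.

**Theorem 2 (Correctness).** Algorithm 3 is $\delta$-PAC.

The proof is in Appendix A.2.

### 4.3 Near-optimality without bounded logits

The quantity $T_{\mathrm H}$ is a lower bound with no loss in $B$.

**Theorem 3.** We have $\mathrm{OPT}\ge10^{-6}\,T_{\mathrm H}$. If $\mathcal Y=\mathcal Z$, then also $T_{\mathrm H}\ge d/\pi^2$.

The proof is in Appendix B.1. Combining it with Theorem 1, with $G=0$ for part (i) and $G=G^*$ for parts (ii) and (iii), gives the following.

**Corollary 4.** Let $\mathcal Y=\mathcal Z$. On every instance, Algorithm 3 has these guarantees.

(i) If $M=1$, then $\mathbb E[\tau]=\tilde O\big((B+1)\,\mathrm{OPT}\big)$.

(ii) If $G^*=O(1)$, then $\mathbb E[\tau]=\tilde O\big(\mathrm{OPT}+\min\{d,M\}L\big)$. For $M=1$ this is $\tilde O(\mathrm{OPT}+B)$.

(iii) If $K=2$, then $\mathbb E[\tau]=\tilde O(\mathrm{OPT}+de^B)$, which is $\tilde O(e^B\,\mathrm{OPT})$.

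**Remark 2.** Suppose that rewards for different prompts share a scale and that annotators can compare across prompts. Any pool of pairs can then be treated with $M=1$, taking the original pairs as targets. Adding arms cannot increase $T_{\mathrm H}$. Theorems 1 and 3 therefore match the benchmark of the original pool within a factor $\tilde O(B+1)$, where $B$ is now the range of all rewards.

## 5 The Price Is Unavoidable

The factors in parts (i) and (iii) of Corollary 4 cannot be improved beyond logarithms, even by a strategy that knows $B$.

**Theorem 5.** Let $\delta=0.1$ and $\mathcal Y=\mathcal Z$. In each case below, for arbitrarily large $B$, there are a pool and a finite set of parameters with absolute logits at most $B$ such that every $\delta$-PAC strategy satisfies the stated bound at one of these parameters.

(a) With $M=1$: $\ \mathbb E[\tau]\ge c\,(B/\log^4B)\,\mathrm{OPT}$.

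(b) With $K=2$: $\ \mathbb E[\tau]\ge c\,(e^B/B^3)\,\mathrm{OPT}$.

The proof is in Appendix B.2. On these instances, the factor $\log(n\bar T)$ of Theorem 1 is $O(\log B)$ in (a) and polynomial in $B$ in (b). Part (b) is a needle construction in the spirit of Jun et al. (2021), arranged so that the needle is cheap to verify. In part (a), one of many wide gaps is narrow enough to measure, and the learner does not know which.

## 6 Conclusion

We determined the price of instance optimality in active preference learning at fixed confidence, up to logarithms. It is exponential in the logit bound for isolated pairs and linear when all responses can be compared. In the latter case, bounded gaps reduce it to logarithmic factors and an additive $B$.

The results count labels only. We have not analyzed running time or run experiments, and the logarithmic factors are not optimized. Our comparison with $\mathrm{OPT}$ also loses a factor $\log(1/\delta)$, so it complements results for $\delta\to0$. It remains open whether the term $\min\{d,M\}L$ in Corollary 4(ii) is necessary.

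## References

- A. Ben Yahmed, M. Abeille, C. Calauzènes. On the complexity of preference-based bandits. arXiv:2609.39351, 2026.
- R. Bradley, M. Terry. Rank analysis of incomplete block designs: I. *Biometrika*, 1952.
- M. Chen, Y. Chen, W. Sun, X. Zhang. Avoiding $\exp(R_{\max})$ scaling in RLHF through preference-based exploration. 2025.
- M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. ITCS, 2015.
- M. de Carli Silva, N. Harvey, C. Sato. Sparse sums of positive semidefinite matrices. *ACM Transactions on Algorithms*, 2016.
- R. Degenne, P. Ménard, X. Shang, M. Valko. Gamification of pure exploration for linear bandits. ICML, 2020.
- M. Falahatgar, A. Orlitsky, V. Pichapati, A. T. Suresh. Maximum selection and ranking under noisy comparisons. ICML, 2017.
- T. Fiez, L. Jain, K. Jamieson, L. Ratliff. Sequential experimental design for transductive linear bandits. NeurIPS, 2019.
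- D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- A. Garivier, E. Kaufmann. Optimal best arm identification with fixed confidence. COLT, 2016.
- K.-S. Jun, L. Jain, B. Mason, H. Nassif. Improved confidence bounds for the linear logistic model and applications to bandits. ICML, 2021.
- D. Kane, S. Lovett, S. Moran, J. Zhang. Active classification with comparison queries. FOCS, 2017.
- S. Karlin, W. Studden. Optimal experimental designs. *Annals of Mathematical Statistics*, 1966.
- F. Kelly. Charging and rate control for elastic traffic. *European Transactions on Telecommunications*, 1997.
- J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.
- S. Liu, A. Bakhtiari, A. Ayoub, B. Hao, C. Szepesvári. Learning what to recommend: minimax optimal simple regret in logistic bandits. arXiv:2601.21167, 2026.
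- B. Mason, K.-S. Jun, L. Jain. An experimental design approach for regret minimization in logistic bandits. AAAI, 2022.
- M. Simchowitz, K. Jamieson, B. Recht. The simulator: understanding adaptive sampling in the moderate-confidence regime. COLT, 2017.
- M. Soare, A. Lazaric, R. Munos. Best-arm identification in linear bandits. NeurIPS, 2014.
- J. Yellott. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. *Journal of Mathematical Psychology*, 1977.
- Y. Zhao, K.-S. Jun. Towards optimality in active preference learning. arXiv:2602.01581, 2026.
- Y. Zhou, E. Price, T. Nguyen. Near-polynomially competitive active logistic regression. arXiv:2503.05981, 2025.

# Appendix

## A Proofs

### A.1 Proof of Theorem 1

**Theorem 1.** Algorithm 3 satisfies $\mathbb E[\tau]\le C\bar T\log^8(n\bar T)\log(1/\delta)$.

*Proof.* Since $M_G$ is nonincreasing in $G$, some integer $G$ attains the infimum defining $\bar T$ within a constant factor. Let $\hat L$ and $N$ be the least powers of two with $\hat L\ge L$ and $N\ge100/\epsilon^2$, where $\epsilon$ is defined in Lemma 4 below. Then $N\asymp T_{\mathrm H}+de^G$.

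Consider an attempt with these parameters in epoch $k$, run without its label limit. By Lemma 3, with probability at least $0.95$ the warm-up uses $O(\bar T\log^4n)$ labels and returns a valid skeleton with $J\le200M_GL$. Given such a skeleton, Lemma 5 shows that Algorithm 2 produces an output with probability at least $1-\delta/(k+1)^5\ge0.99$. Its expected number of labels is
$$O\big(\ell_k(JN+N\log n)\big)=O(\ell_k\bar T\log n).$$

By Markov's inequality, there is therefore a $k_0$ with $2^{k_0}=O(\bar T\log^4n)$ such that each epoch $k\ge k_0$ includes this attempt and produces an output with probability at least $3/4$. Epochs are independent, and epoch $k$ uses at most $(k+1)^32^k\ell_k$ labels. Hence
$$\mathbb E[\tau]\le\sum_{k\ge1}(k+1)^32^k\ell_k\,4^{-\max\{k-k_0,0\}}=O(k_0^32^{k_0}\ell_{k_0}),$$
which gives the claim. ∎

**Lemma 2.** Let $W_0,W_1,\dots,W_{32d}$ be independent, identically distributed sets of arms. With probability at least $15/16$, the union $W_1\cup\dots\cup W_{32d}$ covers every arm of $W_0$.

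*Proof.* Let $V$ be the sum of $zz^\top$ over the union of all the sets, including $W_0$. Let $U_i$ be the same sum over the arms that belong only to $W_i$. Then $\sum_i\operatorname{tr}(V^+U_i)\le d$. By symmetry and Markov's inequality, $\operatorname{tr}(V^+U_0)\le1/2$ with probability at least $15/16$. In that case $U_0\preceq V/2$, so $U_0\preceq V-U_0$. The matrix $V-U_0$ is the sum over $W_1\cup\dots\cup W_{32d}$, so this union covers the arms that belong only to $W_0$. It contains all the other arms of $W_0$. ∎

**Lemma 3.** Let $\hat L\ge L$. With probability at least $0.95$, Algorithm 1 returns a valid skeleton with at most $200M_GL$ heavy edges, and the number of labels it uses is
$$O\Big(\big(d+(\min\{d,M\}+M_G)\hat L\big)\,e^G\log^4n\Big).$$

*Proof.* Regard the whole table as drawn in advance. With probability at least $0.99$, every entry is within $0.1$ of the clipped true logit. For $|u_z|\le G+11$ this follows from multiplicative Chernoff bounds for the two label counts and a union bound. For larger logits it follows by monotonicity. Condition on such a table.

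By (2) and the choice of $\ell_0$, with probability at least $0.99$ every fit is accurate to $0.1$ on every arm it covers. In the expectations below, we count $|R|$ and $|Q|$ as zero after an inaccurate fit or a failure.

*Table ladders.* The search for a free response ends at its correct position and probes each neighboring rung. By induction, the rungs are correctly ordered and adjacent rungs differ by more than $1.9$. A table ladder therefore has at most $L$ rungs. An attached response is within $2.1$ of its rung.

A free response is more than $1.9$ from its neighboring rungs, and hence more than $3.8$ from all other rungs. So a response is free exactly when no rung has a table entry with it of absolute value at most $2$. In particular, the set of free responses shrinks as pivots are added.

*Step 1.* Fix a round and a prompt. Let $p_i$ be the fraction of its responses in $R$ that are free after $i$ draws. The next draw creates a rung with probability $p_i$, so $\sum_{i<16\hat L}\mathbb E[p_i]\le L$. Since $p_i$ is nonincreasing, its final value has expectation at most $1/16$.

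Given the pivots, associate with each response of $R$ the set containing the arm along which it attaches. This set is empty for rungs and free responses. By Lemma 2, the expected fraction of responses whose arm is not covered is at most $1/16$. An attached response whose arm is covered has $|\hat u_z|\le2.2$ and is removed.

Each round thus multiplies $\mathbb E|R|$ by at most $1/8$. So $R$ is empty after $r$ rounds, except with probability $0.01$. Every response is then within $2.3$ of a pivot.

*Step 3.* Every response is within $4.4$ of a rung of its table ladder. If a prompt has no gap larger than $G$, the steps of its table ladder therefore have logits in $(1.9,G+8.8]$. All edges of that ladder then pass the test $|\tilde u_e|\le G+9$. If they are all covered, the ladder meets the removal condition.

By Lemma 2, one round replaces $Q$ by a set of expected size at most $M_G+|Q|/16$. After $r$ rounds, $\mathbb E|Q|\le\frac{16}{15}M_G+0.01$. Markov's inequality gives $|Q|\le200M_G$ except with probability $0.01$, including when $M_G=0$. This bounds the number of heavy edges.

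*Validity.* Every adopted step has logit at least $1.7$. Every leaf edge has absolute logit at most $4.6$. Light steps satisfy $|\log v_e+u_e|\le0.1$.

*Labels.* Each prompt has $O(\hat L\log n)$ pivots, so its table ladder needs $O(\hat L\log^2n)$ entries. At most $\min\{M,64dr\}+200M_G$ table ladders are computed. Locating the sampled responses needs $O(d\log^2n)$ further entries. Each entry costs $O(e^G\log n)$ labels.

The fits use $O((d+\min\{d,M\}\hat L)\log^3n)$ races, all on arms with $|u_z|\le G+9.1$. Markov's inequality bounds their cost as claimed, except with probability $0.01$. The five exceptional probabilities sum to $0.05$. ∎

The next lemma shows that the skeleton can replace the whole pool. It is where the structure of pairwise comparisons enters the comparison with $T_{\mathrm H}$.

**Lemma 4.** Let $\epsilon=c_0(T_{\mathrm H}+de^G)^{-1/2}$ for a sufficiently small absolute constant $c_0$. For every valid skeleton at level $G$ there is a $\lambda^*\in\triangle(\mathcal L)$, with $V_{\lambda^*}$ of range $F$, such that $\theta^*+\Delta\notin\mathrm{Alt}$ whenever
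$$\|\Delta\|_{V_{\lambda^*}}\le\epsilon\qquad\text{and}\qquad h(u_e,u_e+z_e^\top\Delta)\le\epsilon\ \text{ for all heavy }e.\tag{5}$$

*Proof.* Write $u'_z=u_z+z^\top\Delta$. Put $\beta_e=|\tilde z_e^\top\Delta|$ for light edges and $\beta_e=h(u_e,u'_e)$ for heavy edges. Suppose first that
$$|u'_e-u_e|\le1/2\ \text{ on light edges},\qquad u'_e\ge1/2\ \text{ on all steps}.\tag{6}$$

The two responses of an arm $z$ are joined in their ladder by a path with at most two leaf edges and some number $k\ge0$ of steps. Orient the arm and the leaf edges so that $u_z$ is the sum of the logits along the path, with the steps counted positively. With $t_e=e^{-u_e/2}$ and $t'_e=e^{-u'_e/2}$, we have
$$h(u_z,u'_z)\le\Big|\prod_et_e-\prod_et'_e\Big|\le\sum_e|t_e-t'_e|\prod_{f\ne e}\max\{t_f,t'_f\}.$$

On leaf edges $t_e,t'_e\le e^3$, and on steps $t_e,t'_e\le e^{-1/4}$. Moreover, $|t_e-t'_e|\le C\beta_e$ on every edge. For light edges this follows from (6) and $v_e\asymp e^{-|u_e|}$. For heavy edges it holds because the derivative of $\arctan$ is at least $1/2$ on $[0,1]$. Therefore
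$$h(u_z,u'_z)\le C\Big(\sum_{\text{leaf edges}}\beta_e+e^{-k/4}\sum_{\text{steps}}\beta_e\Big).$$
Since $k^2e^{-k/2}$ is bounded, Cauchy–Schwarz gives
$$h(u_z,u'_z)^2\le C\Big(\sum_{\text{leaf edges}}\beta_e^2+\frac1k\sum_{\text{steps}}\beta_e^2\Big),\tag{7}$$
where the last term is absent if $k=0$. The coefficients inside the parentheses sum to at most $3$, whatever the length of the path.

Choose $\mu\in\triangle(\mathcal Z)$ such that $\sum_z\mu_zh(u_z,z^\top\theta)^2\ge1/(2T_{\mathrm H})$ for all $\theta\in\mathrm{Alt}$. Averaging (7) under $\mu$ gives edge weights $\omega_e\ge0$, independent of $\Delta$, with $\sum_e\omega_e\le1$ and
$$\sum_z\mu_zh(u_z,u'_z)^2\le C\sum_e\omega_e\beta_e^2.\tag{8}$$
By the theorem of Kiefer and Wolfowitz (1960), some $\nu\in\triangle(\mathcal L)$ has $|\tilde z_e|_\nu^2\le d$ for all light $e$. Take any $\lambda^*\in\triangle(\mathcal L)$ with $\lambda^*_e\ge(\omega_e+\nu_e)/2$ for all light $e$.

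Now assume (5). For light edges, $\beta_e^2\le2d\epsilon^2$, so $(u'_e-u_e)^2\le2de^{G+10}\epsilon^2\le1/4$. For heavy edges, $u_e\ge1$ and $\epsilon\le h(1,1/2)$ give $u'_e\ge1/2$. Thus (6) holds. The right side of (8) is at most $3C\epsilon^2$, which is less than $1/(2T_{\mathrm H})$ for small $c_0$. Hence $\theta^*+\Delta\notin\mathrm{Alt}$. ∎

**Lemma 5.** For any skeleton, $\theta^*$ stays in $\mathcal C$ throughout Algorithm 2 with probability at least $1-3n^3e^{-\ell}$. On this event, if the skeleton is valid and $N\ge100/\epsilon^2$, the algorithm produces an output.

*Proof.* There are at most $3n^3$ constraints. The direction of each is fixed before the labels used for it are drawn. By (1), (3) and Lemma 1(a), each constraint excludes $\theta^*$ with probability at most $e^{-\ell}$. This proves the first statement.

For the second, take $\lambda^*$ from Lemma 4. We show that every active target $y$ satisfying (4) is removed in that round. Each round then halves $\mathcal A$, and $\mathcal A$ is empty at the end.

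Let $\theta$ belong to $\mathcal C$ after the restriction in that round, and put $\Delta=\theta-\theta^*$. Both $\theta$ and $\theta^*$ satisfy all the constraints. Step 1 gives $h(u_e,z_e^\top\theta)\le2/\sqrt N\le\epsilon$ on heavy edges.

If $v\in E\cap F$ and $v=\sum_e\alpha_e\tilde z_e$, then also $v=\sum_e\alpha_eP\tilde z_e$. Step 2 therefore gives
$$|v^\top\Delta|\le2|v|_1/\sqrt N\qquad\text{for all }v\in E\cap F.\tag{9}$$
Let $w\in(y+E)\cap F$. Then $w-w_y\in E\cap F$, and (4) gives
$$|w-w_y|_1\le|w|_{\lambda^*}+|w_y|_\lambda\le3|w|_{\lambda^*}.$$
Together with the constraint on $w_y$, this yields
$$|w^\top\Delta|\le\frac{2|w_y|_\lambda+2|w-w_y|_1}{\sqrt N}\le\frac{10|w|_{\lambda^*}}{\sqrt N}\le\epsilon|w|_{\lambda^*}.\tag{10}$$

Put $U=E+\mathbb Ry$. By (9), (10) and homogeneity, the functional $w\mapsto w^\top\Delta$ has norm at most $\epsilon$ on $U\cap F$ with respect to $|\cdot|_{\lambda^*}$. Extend it to $F$ without increasing its norm. This extension and the functional $\Delta$ on $U$ agree on $U\cap F$, so together they define a functional $\Delta'$ on $U+F=\mathbb R^d$.

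Testing the norm bound with $w=V_{\lambda^*}\Delta'$ gives $\|\Delta'\|_{V_{\lambda^*}}\le\epsilon$. Also, $\Delta'$ agrees with $\Delta$ on all heavy edges and on $y$. Thus $\Delta'$ satisfies (5), and $y^\top\theta=y^\top(\theta^*+\Delta')$ has the sign of $y^\top\theta^*$. Since $\theta\in\mathcal C$ was arbitrary, $y$ is removed. ∎

### A.2 Proof of Theorem 2

**Theorem 2.** Algorithm 3 is $\delta$-PAC.

*Proof.* It stops almost surely by Theorem 1. Consider each attempt without its label limit, since the limit can only suppress an output. If $\theta^*$ stays in $\mathcal C$, any output has the correct signs. By Lemma 5, an attempt in epoch $k$ errs with probability at most $\delta/(k+1)^5$, whether or not its skeleton is valid. There are $(k+1)^3$ such attempts, and $\sum_{k\ge1}\delta/(k+1)^2<\delta$. ∎

### A.3 Proof of Lemma 1

*Proof.* Let $\nu$ be uniform on $\mathcal L$. In both parts we optimize over $\mu\in\triangle(\mathcal L)$ with $V=V_\mu+V_\nu$. We then return the design $(\mu+\nu)/2$, whose matrix is $V/2$.

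(a) Work inside $F$, where $V$ is invertible. The claim is trivial if $E\cap F=\{0\}$. Otherwise, let the columns of $A$ be a basis of $E\cap F$, and choose $\mu$ to minimize $\log\det(A^\top V^{-1}A)$. Set
$$P=A(A^\top V^{-1}A)^{-1}A^\top V^{-1}.$$
The derivative of the objective with respect to $\mu_e$ is $-\|P\tilde z_e\|_{V^{-1}}^2$. First-order optimality gives, for every $e$,
$$\|P\tilde z_e\|_{V^{-1}}^2\le\sum_f\mu_f\|P\tilde z_f\|_{V^{-1}}^2\le\operatorname{tr}(P^\top V^{-1}PV)=\operatorname{tr}P\le J.$$
Passing to $V/2$ doubles this bound.

(b) For $y\in E$, take $w_y=0$. For the other targets, work in $\mathbb R^d/E$ and denote images by a bar. The light edges span this quotient, so $\bar V$ is invertible. The definition of $|\cdot|_\lambda$ shows that $\min_{w\in y+E}|w|_\lambda$ is the corresponding norm $|\bar y|_\lambda$ in the quotient.

Choose $\mu$ to minimize $\sum_{y\in\mathcal A\setminus E}\log(\bar y^\top\bar V^{-1}\bar y)$. First-order optimality in the direction of $\lambda^*$ gives
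$$\sum_y\frac{\|\bar V^{-1}\bar y\|^2_{\bar V_{\lambda^*}}}{\|\bar y\|^2_{\bar V^{-1}}}\le\sum_y\frac{\|\bar V^{-1}\bar y\|^2_{\bar V_\mu}}{\|\bar y\|^2_{\bar V^{-1}}}\le|\mathcal A|.$$
Whenever $|\bar y|_{\lambda^*}$ is finite, Cauchy–Schwarz gives $\|\bar y\|^2_{\bar V^{-1}}\le|\bar y|_{\lambda^*}\|\bar V^{-1}\bar y\|_{\bar V_{\lambda^*}}$. Hence $\lambda=(\mu+\nu)/2$ satisfies
$$\sum_{y\in\mathcal A\setminus E}|\bar y|_\lambda^2\big/|\bar y|_{\lambda^*}^2\le2|\mathcal A|.$$
At most $|\mathcal A|/2$ terms exceed $4$. Taking $w_y$ to minimize $|w|_\lambda$ over $y+E$ proves (4). ∎

## B Lower Bounds

We use a change-of-measure lemma for Hellinger distance. Chain rules of this kind are known (see Foster et al., 2021), and we prove the form we need.

**Lemma 6.** Fix a strategy, parameters $\theta,\theta'$, and a stopping time $\tau$ that is almost surely finite under $\theta$. Let $h_t=h(z_t^\top\theta,z_t^\top\theta')$, where $z_t$ is the $t$-th query. If $\mathbb E_\theta\sum_{t\le\tau}h_t^2\le10^{-6}$, then $\mathbb P_\theta(A)-\mathbb P_{\theta'}(A)\le1/8$ for every event $A$ determined by time $\tau$.

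*Proof.* Put $\eta=10^{-3}$, and let $\Lambda_t$ be the likelihood ratio of $\theta'$ to $\theta$. Under $\theta$, the process $Y_t=\sqrt{\Lambda_t}\big/\prod_{s\le t}\cos h_s$ is a martingale with mean $1$.

Let $\sigma$ be the largest $t\le\tau$ with $\sum_{s\le t}h_s^2\le\eta$. It is a stopping time because each query is chosen before its label is seen. Markov's inequality gives $\mathbb P_\theta(\sigma<\tau)\le\eta$.

Up to time $\sigma$, the product of cosines is at least $e^{-\eta}$. The stopped martingale is thus bounded in $L^2$, with $\mathbb E_\theta Y_\sigma^2\le e^{2\eta}$. It follows that $\mathbb E_\theta|Y_\sigma-1|\le\sqrt{3\eta}$. On the event $\sigma=\tau$,
$$(1-\Lambda_\tau)_+\le2(1-e^{-\eta}Y_\sigma)_+\le2\eta+2|Y_\sigma-1|.$$
Therefore $\mathbb P_\theta(A)-\mathbb P_{\theta'}(A)\le\mathbb E_\theta(1-\Lambda_\tau)_+\le3\eta+2\sqrt{3\eta}<1/8$. ∎

### B.1 Proof of Theorem 3

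**Theorem 3.** We have $\mathrm{OPT}\ge10^{-6}T_{\mathrm H}$. If $\mathcal Y=\mathcal Z$, then $T_{\mathrm H}\ge d/\pi^2$.

*Proof.* Take a $\delta$-PAC strategy with $\mathbb E[\tau]<\infty$. Let $\mu_z$ be the expected number of queries to $z$ divided by $\mathbb E[\tau]$. The strategy returns the signs of $\theta^*$ with probability at least $0.9$ under $\theta^*$, and at most $0.1$ under any admissible $\theta\in\mathrm{Alt}$. Lemma 6 therefore gives
$$\mathbb E[\tau]\sum_z\mu_zh(u_z,z^\top\theta)^2\ge10^{-6}.$$
Admissible parameters are dense in $\mathrm{Alt}$, so this holds on all of $\mathrm{Alt}$. The first claim follows.

For the second claim, note that $h(u,u')\le\pi|u-u'|/|u|$. If $|u-u'|\ge|u|/2$, this holds because $h\le\pi/2$. Otherwise, $|\phi'|\le1/(4\cosh(u/4))\le1/|u|$ between $u$ and $u'$.

Given $\mu$, let $V=\sum_z\mu_zzz^\top/u_z^2$. Then $\sum_z\mu_zh(u_z,u_z+z^\top\Delta)^2\le\pi^2\|\Delta\|_V^2$ for every $\Delta$. If $V$ is singular, a vector in its kernel reverses some sign at zero cost. Otherwise $\sum_z\mu_z\|z/u_z\|^2_{V^{-1}}=d$, so some $w=z/u_z$ has $\|w\|_{V^{-1}}^2\ge d$. The vector $\Delta=-V^{-1}w/\|w\|_{V^{-1}}^2$ makes the logit of $z$ zero and has $\|\Delta\|_V^2\le1/d$. ∎

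### B.2 Proof of Theorem 5

We first give an upper bound on the benchmark.

**Lemma 7.** Let $\mathcal S\subseteq\mathcal Z$, with tolerances $\epsilon_z\in(0,1]$. Suppose that no $\theta\in\mathrm{Alt}$ satisfies $h(u_z,z^\top\theta)\le\epsilon_z$ for all $z\in\mathcal S$. Then
$$\mathrm{OPT}\le C\log(|\mathcal S|/\delta)\sum_{z\in\mathcal S}\epsilon_z^{-2}.$$

*Proof.* For $j=1,2,\dots$, test $j$ takes $\lceil4\epsilon_z^{-2}\log(2|\mathcal S|4^j/\delta)\rceil$ fresh labels of each $z\in\mathcal S$. It returns $\theta^*$ if $|\hat\phi_z-\phi(u_z)|\le\epsilon_z/2$ for all these arms. By (1), it passes under an alternative with probability at most $4^{-j}\delta$. It fails under $\theta^*$ with at most the same probability.

Alternate the labels of these tests with those of Algorithm 3 run at level $\delta/2$, and return the first output. This strategy is $\delta$-PAC and has the stated expected cost under $\theta^*$. ∎

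*Proof of Theorem 5(a).* Let $J$ be large, $b=\log J$ and $\gamma=J^{-1/2}$. Write the parameter as $(t,g_1,\dots,g_J)$. There is one prompt, with responses $s_0,\dots,s_J$ and $s'_0,\dots,s'_J$. Their rewards are the linear functions
$$r(s_k)=\sum_{i=1}^kg_i,\qquad r(s'_0)=J^{-2}t,\qquad r(s'_k)=r(s_k)-\gamma(g_k-t)\quad(k\ge1).$$
If $g_k>|t|$ for all $k$, then $s_0$ and $s'_0$ are lowest, followed by $s'_1,s_1,\dots,s'_J,s_J$. The ranking then depends only on the sign of $t$.

Let $\theta^0=(1,4b,\dots,4b)$ and $\theta^-=(-1,4b-2,\dots,4b-2)$. For $k\ge1$, obtain $\theta^k$ from $\theta^0$ by setting $g_k=b$. All absolute logits are at most $B=4Jb$.

*The benchmark at $\theta^k$.* Apply Lemma 7 with the following tolerances.

- Tolerance $cJ^{-1/2}$ on $(s_k,s_{k-1})$ forces $|g_k-b|\le0.4$.
- Tolerance $cJ^{-1/2}$ on $(s_k,s'_k)$ forces $|g_k-t-(b-1)|\le0.4$.
- Tolerance $0.1$ on each other pair $(s_i,s_{i-1})$ forces $g_i>2$.

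Together these force $0.2\le t\le1.8$ and determine the ranking. Hence $\mathrm{OPT}_\delta(\theta^k)\le CJ\log J$.

*The cost of not knowing $k$.* Suppose that a $\delta$-PAC strategy has $\mathbb E_{\theta^k}[\tau]\le T$ for all $k\ge1$. Let $m=\lceil100T\rceil$, and let $A$ be the event that it stops within $m$ labels and declares $t>0$. Then $\mathbb P_{\theta^k}(A)\ge0.89$ for all $k\ge1$, while $\mathbb P_{\theta^-}(A)\le0.1$.

Call $\{s_i,s'_i\}$ level $i$. Under all our parameters, the two rewards in a level differ by at most $1$. Let $\mathcal Z_k$ consist of the arm inside level $k$ and the arms between levels $k-1$ and $k$. These sets are disjoint.

Between $\theta^0$ and $\theta^k$, arms in $\mathcal Z_k$ have $h^2\le Cb^2/J$. Every other arm either keeps its logit, or has logits of the same sign and of size at least $4b-2$ under both parameters. For those arms, $h^2\le CJ^{-4}$. Under $\theta^0$, some $\mathcal Z_k$ receives at most $m/J$ of the first $m$ queries in expectation. For that $k$, the sum in Lemma 6 up to time $\min\{\tau,m\}$ has expectation at most $Cmb^2/J^2$.

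Between $\theta^0$ and $\theta^-$, the arms inside levels $1,\dots,J$ keep their logits. The arm inside level $0$ and all arms between levels have $h^2\le CJ^{-4}$.

If $m\le cJ^2/b^2$, Lemma 6 applies to both comparisons. Using it for $A$ and its complement gives $0.89-0.1\le1/4$, a contradiction. Hence some $\theta^k$ has $\mathbb E[\tau]\ge cJ^2/\log^2J$. The ratio to the benchmark is at least $cJ/\log^3J\ge cB/\log^4B$. ∎

*Proof of Theorem 5(b).* Let $D\ge2$ and $B=2D-1$. For each word $v\in\{1,\dots,D\}^D$, create a prompt with two responses whose feature difference is $z_v=\sum_ie_{i,v_i}\in\mathbb R^{D\times D}$. Work in the span of these vectors. For a word $w$, let $\theta^w$ be the projection onto this span of the array with entries $1/D-2\cdot\mathbf 1\{j\ne w_i\}$. Then
$$z_v^\top\theta^w=1-2\operatorname{dist}(v,w),$$
where $\operatorname{dist}$ is Hamming distance.

*The benchmark at $\theta^w$.* Let $w^{(i)}$ be $w$ with its $i$-th letter replaced by $v_i$. Then $z_v-z_w=\sum_{i:v_i\ne w_i}(z_{w^{(i)}}-z_w)$. Any parameter that is positive on $z_w$ and negative on its $D(D-1)$ neighbors is therefore negative on every $z_v$ with $v\ne w$. Lemma 7, with tolerance $0.1$ on these arms, gives $\mathrm{OPT}_\delta(\theta^w)\le CD^2\log D\le CB^3$.

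*The cost of not knowing $w$.* Draw $w$ uniformly. A query to any fixed arm returns $1$ with probability at most
$$\mathbb E\,e^{1-2\operatorname{dist}(v,w)}\le e^{1-2D}(1+e^2/D)^D\le e^{8-B}.$$
Fix the internal randomness of a strategy, and consider the queries it makes when every label is $0$. The actual run departs from this sequence within $m$ labels with probability at most $me^{8-B}$. An answer returned along this sequence is correct for at most one $w$. Averaging over the internal randomness gives
$$\mathbb P(\tau\le m)\le me^{8-B}+D^{-D}+0.1.$$
For $m=e^{B-8}/4$, the right side is at most $0.6$. Hence $\mathbb E_{\theta^w}[\tau]\ge ce^B$ for some $w$, which proves the claim. ∎
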